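# A REGULARITY ANALYSIS OF APPROXIMATE INVERSES IN A NEWTON-LIKE METHOD ON $L^r$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Newton-like method without inverses uses a bounded approximate right inverse of a $p$-Hölder derivative. We determine how regular this operator can be chosen for equations from a bounded convex subset of $L^r$, $1<r<\infty$, into a Hilbert space. For infinitely many equations the best Hölder exponent that can be guaranteed is $\min\{p,r/2,2-r\}$ if $r<2$ and $p$ if $r=2$, while for $r>2$ there may be no uniformly continuous choice. For finitely many equations it is $\min\{p,2/r\}$.

**AMS Subject Classification:** 65J15, 47J25, 47A56, 46B80, 49M15

**Key Words:** Newton-like method, approximate right inverse, Hölder continuity, Lebesgue space, Moore–Penrose inverse

## 1. Introduction

Let $F$ be a Fréchet-differentiable operator from a convex subset $D$ of a real Banach space $X$ into a real Banach space $Y$. A solution of

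$$F(x)=0 \tag{1.1}$$

can be sought by the Newton-like method

$$x_{n+1}=x_n-G(x_n)F(x_n)\quad(n\ge0), \tag{1.2}$$

where $G(x)\in L(Y,X)$. Extending a theorem of Jerome [8], Argyros [3] studied (1.2) under the conditions

$$\|F'(x)-F'(y)\|\le a\|x-y\|^p \quad (x,y\in D), \tag{1.3}$$

$$\|F'(x)G(x)-I\|\le b\|F(x)\|^q,\qquad \|G(x)\|\le c\quad(x\in D). \tag{1.4}$$

Throughout, $0<p\le1$ and $q\ge p$. He obtained convergence of order $1+p$ when $\|F(x_0)\|$ is small and $D$ contains a suitable ball about $x_0$.

We call $G$ an *approximate inverse* for $F$ if (1.4) holds for some $b$ and $c$. This condition is one-sided and pointwise. When $F'(x)$ has a kernel there are many choices of $G(x)$, and (1.4) does not control how the choice reacts to an error in $x$. This suggests a question: *if an approximate inverse exists, is there one as regular as $F'$?*

In Hilbert spaces the Moore–Penrose inverse gives a positive answer. In any Banach space a Neumann series does so on a small ball about a solution. Local choices can be patched together, and continuous and smooth generalized inverses are treated in [10], but patching gives no uniform modulus of continuity in infinite dimensions. Generalized inverses of matrices that minimize non-Euclidean norms are studied in [5]. The continuity of *nonlinear* right inverses of a single map is a different problem, for which see [1], [6]. To our knowledge, the uniform regularity attainable in (1.4) has not been determined outside Hilbert space.

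We determine it when $X=L^r=L^r[0,1]$ with $1<r<\infty$, $D$ is bounded and $Y$ is a Hilbert space. Table 1 gives the best Hölder exponent on $D$ that can be guaranteed.

| | $1<r<2$ | $r=2$ | $2<r<\infty$ |
|---|---|---|---|
| $0<\dim Y<\infty$ | $p$ | $p$ | $\min\{p,\,2/r\}$ |
| $\dim Y=\infty$ | $\min\{p,\,r/2,\,2-r\}$ | $p$ | uniform continuity can fail |

*Table 1*

For $p=1$, the exponent in the second row rises to $2/3$ at $r=4/3$, tends to $0$ as $r\uparrow2$, and equals $1$ at $r=2$. Section 2 constructs approximate inverses with these exponents. Section 3 shows that no entry can be improved.

We write $r'=r/(r-1)$ and denote Hilbert norms by $|\cdot|$. For $1<r<2$ we set

$$s=\frac r{2-r},\qquad\text{so that}\qquad \frac1s+\frac2{r'}=1,\qquad \frac r{\max\{2,s\}}=\min\Big\{\frac r2,\,2-r\Big\}. \tag{1.5}$$

Multiplication by $w\in L^s$ then maps $L^{r'}$ into $L^r$ with norm at most $\|w\|_s$.

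## 2. Regularity Analysis of Method (1.2)

The existence half of Table 1 is the following.

**Theorem 2.1.** *Assume:*

*$D$ is a bounded convex subset of $L^r$, $1<r<\infty$, and $Y\neq\{0\}$ is a Hilbert space;*

*$F:D\to Y$ satisfies (1.3) and has an approximate inverse;*

*$r\le2$ or $\dim Y<\infty$.*

*Then $F$ has an approximate inverse that is $\gamma$-Hölder on $D$ in the operator norm, where $\gamma$ is the corresponding entry of Table 1. It can be taken to be an exact right inverse of $F'(x)$ wherever $|F(x)|$ is sufficiently small.*

We use a selection lemma assembled from standard tools [4, Chapters 1, 2, 8, 9]. Its exponent is the one known from the Hölder extension problem [12], [13].

**Lemma 2.2.** *Let $\Omega\subset L^r$ be bounded and $1<\nu<\infty$. For $x\in\Omega$ let $u_x$ be the element of least norm of a nonempty closed convex set $C_x\subset L^\nu$. Suppose that $\sup\|u_x\|<\infty$ and that $\operatorname{dist}(u_x,C_y)\to0$ uniformly as $\|x-y\|\to0$. Then $x\mapsto u_x$ is a uniform limit of maps that are Hölder with exponent $\min\{r,2\}/\max\{\nu,2\}$.*

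*Proof.* Suppose that $\operatorname{dist}(u_x,C_y)$ and $\operatorname{dist}(u_y,C_x)$ are less than $\varepsilon$. Choose $v\in C_y$ with $\|v-u_x\|<\varepsilon$. Then

$$\|v\|\le\|u_y\|+2\varepsilon,\qquad \|(v+u_y)/2\|\ge\|u_y\|.$$

By uniform convexity, $\|v-u_y\|\to0$ uniformly as $\varepsilon\to0$. Thus $x\mapsto u_x$ is uniformly continuous.

On bounded sets, the Mazur map $u\mapsto\operatorname{sgn}(u)|u|^{\nu/2}$ from $L^\nu$ to $L^2$ is uniformly continuous, and its inverse is $\min\{1,2/\nu\}$-Hölder. Let $f(x)$ be the image of $u_x$. It suffices to approximate $f$ uniformly by maps that are Lipschitz for the metric $\varrho(x,y)=\|x-y\|^{\min\{1,r/2\}}$.

A Hilbert-valued $\varrho$-Lipschitz map on a subset of $L^r$ extends to $L^r$, with its constant multiplied by at most some $C_r$. For $r\le2$ this follows from Kirszbraun's theorem and Schoenberg's isometric embedding of $(L^r,\varrho)$ in Hilbert space. For $r>2$ it is due to Tsar'kov; see [13, Theorem 1.3].

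Given $\varepsilon>0$, boundedness and uniform continuity give $\Lambda>0$ with $\|f(x)-f(y)\|\le\varepsilon+\Lambda\varrho(x,y)$. On a maximal $(\varepsilon/\Lambda)$-separated subset of $(\Omega,\varrho)$, the map $f$ is $2\Lambda$-Lipschitz. An extension of this restriction differs from $f$ on $\Omega$ by at most $(2+2C_r)\varepsilon$. □

*Proof of Theorem 2.1.* Put $T_x=F'(x)$ and choose $M>0$ with $\|T_x\|\le M$ on $D$. Let $G$ satisfy (1.4), choose $\eta>0$ with $b(2\eta)^q\le1/2$, and set $\Omega=\{x\in D:|F(x)|\le2\eta\}$. For $x\in\Omega$, the operator $R_x=G(x)[T_xG(x)]^{-1}$ satisfies

$$T_xR_x=I,\qquad\|R_x\|\le2c,\qquad\text{whence}\quad \|T_x^*h\|_{r'}\ge\frac{|h|}{2c}. \tag{2.1}$$

It is enough to find a $\gamma$-Hölder map $B:\Omega\to L(Y,X)$ with

$$\sup_{x\in\Omega}\|(T_xB_x)^{-1}\|<\infty. \tag{2.2}$$

Indeed, let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\eta]$ and to $0$ on $[2\eta,\infty)$. Define

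$$\widetilde G(x)=\chi(|F(x)|)\,B_x(T_xB_x)^{-1}$$

on $\Omega$, and $\widetilde G=0$ elsewhere. Since $F$ is Lipschitz and $\gamma\le p$, this map is bounded and $\gamma$-Hölder. Its defect $T_x\widetilde G(x)-I$ vanishes when $|F(x)|\le\eta$ and always has norm at most $1$. So (1.4) holds with $b=\eta^{-q}$.

*Case 1: $r=2$.* By (2.1) we can take $B_x=T_x^*$.

*Case 2: $r<2$ and $\dim Y=d<\infty$.* Let $e_1,\dots,e_d$ be an orthonormal basis of $Y$. Regard $A_x=(T_x^*e_1,\dots,T_x^*e_d)$ as an $\mathbb R^d$-valued function, and put $B_xh=|A_x|^{r'-2}T_x^*h$. The pointwise estimate

$$\big||A_x|^{r'-2}A_x-|A_y|^{r'-2}A_y\big|\le(r'-1)(|A_x|+|A_y|)^{r'-2}|A_x-A_y|$$

and Hölder's inequality show that $B$ is $p$-Hölder. If $|h|=1$, then $|T_x^*h|\le|A_x|$ pointwise. Hence $\langle T_xB_xh,h\rangle\ge\|T_x^*h\|_{r'}^{r'}\ge(2c)^{-r'}$, which gives (2.2).

*Case 3: $r>2$ and $\dim Y=d<\infty$.* For each $k\le d$, apply Lemma 2.2 with $\nu=r$ and $C_x=\{u:T_xu=e_k\}$. Its hypotheses hold because $\|u_x\|\le2c$ and $u_x+R_y(T_x-T_y)u_x\in C_y$. Let $B_xe_k$ be a $(2/r)$-Hölder approximation of $u_x$. For sufficiently close approximations, $\|T_xB_x-I\|\le1/2$.

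*Case 4: $r<2$ and $\dim Y=\infty$.* Here we select a weight from the closed convex set

$$C_x=\Big\{w\in L^s:\ \int w\,(T_x^*h)^2\ge|h|^2\ \text{ for all }h\in Y\Big\}.$$

Maurey's factorization theorem ([11]; see also [2, Chapter 7]) says that a bounded operator $R$ from a Hilbert space $Y$ into $L^r$ has the form $Rh=g\cdot R'h$, where $\|R':Y\to L^2\|\le1$ and $\|g\|_{2s}\le C_r\|R\|$. For $R=R_x$ this gives

$$|h|^2=\langle R_xh,T_x^*h\rangle\le|h|\,\|gT_x^*h\|_2.$$

Thus $g^2\in C_x$, and the least-norm elements $w_x$ of $C_x$ are uniformly bounded.

If $\varepsilon=2M\|w_x\|_s\|T_x-T_y\|<1$, then $(1-\varepsilon)^{-1}w_x\in C_y$ by Hölder's inequality. Lemma 2.2 and (1.5) therefore provide a $\min\{r/2,2-r\}$-Hölder map $\widetilde w$ with $\|\widetilde w_x-w_x\|_s\le1/(2M^2)$. The map $B_x=\widetilde w_xT_x^*$ is $\gamma$-Hölder and satisfies $\langle T_xB_xh,h\rangle\ge|h|^2/2$. This proves (2.2) in the last case. □

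**Remark 2.3.** Conditions (1.3) and (1.4) allow nonisolated solutions, as $F(x_1,x_2)=x_1$ shows. The uniqueness assertion of [3, Theorem 2.1] needs an additional hypothesis, because its proof uses a bound on $G(x)F'(x)-I$ that (1.4) does not supply. We do not use that assertion.

## 3. Sharpness of the Exponents

We construct examples on finite direct sums $X_0$ of separable $L^r(\mu)$ spaces and separable Hilbert spaces, with the maximum norm. Such a space is isomorphic to a complemented subspace of $L^r$ [2, Chapter 6]. Thus there are bounded linear maps $J:X_0\to L^r$ and $\Pi:L^r\to X_0$ with $\Pi J=I$.

An example $F_0$ on $D_0\subset X_0$ gives the example $F=F_0\circ\Pi$ on the intersection of $\Pi^{-1}D_0$ with a large ball containing $JD_0$. Indeed, approximate inverses pass in the two directions by

$$G(x)=JG_0(\Pi x),\qquad G_0(x)=\Pi G(Jx), \tag{3.1}$$

and both formulas preserve Hölder and uniform continuity. We can also enlarge $Y$ by replacing $F_0(x)$ with $(F_0(x),y)$, where $y$ ranges over the unit ball of an additional summand. An approximate inverse for the enlarged operator, compressed at $y=0$, is one for $F_0$.

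We write $\omega(t)=\sup\{\|G(x)-G(y)\|:x,y\in D,\ \|x-y\|\le t\}$. Since $D$ is convex,

$$\omega(\lambda t)\le(1+\lambda)\,\omega(t)\quad(\lambda\ge0). \tag{3.2}$$

**Theorem 3.1.** *Let $2<r<\infty$ and let $Y\ne\{0\}$ be a separable Hilbert space. There are a bounded convex set $D\subset L^r$ with nonempty interior and a continuous polynomial $F:L^r\to Y$ of degree four, having an approximate inverse on $D$, such that:*

*(a) if $\dim Y<\infty$, no approximate inverse is $\gamma$-Hölder on $D$ with $\gamma>2/r$;*

*(b) if $\dim Y=\infty$, no approximate inverse is uniformly continuous on $D$.*

Part (b) needs orthonormal bases such that no vector is concentrated in many of them.

**Lemma 3.2.** *For $r>2$ and $n\ge1$ there are $d\ge1$ and orthogonal operators $U_1,\dots,U_n$ on $\ell^2$, leaving $\operatorname{span}\{e_1,\dots,e_d\}$ invariant, such that $\sum_j\|U_jh\|_r^r\le3|h|^r$ for all $h$.*

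*Proof.* Choose $\tau>0$ with $n\tau^{r-2}\le1$ and a power of two $N\ge n\tau^{-2}$. Let $d=N^n$. On $\mathbb R^d=(\mathbb R^N)^{\otimes n}$, let $U_j$ act on the $j$-th factor as an orthogonal matrix with entries $\pm N^{-1/2}$. Any two of the $nd$ rows of $U_1,\dots,U_n$ have inner product at most $1/N$ in modulus.

Let $|h|=1$. The squares of the numbers $(U_jh)_k$ sum to $n$. Those of modulus at most $\tau$ contribute at most $n\tau^{r-2}\le1$ to $\sum_j\|U_jh\|_r^r$. There are at most $N$ others, and the Gram matrix of their rows has norm at most $2$. Their squares, and hence the $r$-th powers of their moduli, sum to at most $2$.

Finally, let $U_j$ act blockwise on $\ell^2=\mathbb R^d\oplus\mathbb R^d\oplus\cdots$. The inequality persists because $r>2$. □

*Proof of Theorem 3.1.* We may assume that $Y=\mathbb R$ or $Y=\ell^2$. Let $n$ range over the positive even integers, put $H_n=\mathbb R^{n/2}$, and let $H$ be the Hilbert sum of the $H_n$.

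By Kashin's theorem [9], $\mathbb R^m$ has two orthonormal bases such that the moduli of the $2m$ coefficients of any unit vector sum to at least an absolute positive constant times $\sqrt m$. Dividing these bases by $\sqrt2$, we obtain $\xi_{n1},\dots,\xi_{nn}\in H_n$ of length $2^{-1/2}$. For $z=(z_n)\in H$, the numbers $z_{nj}=\langle z_n,\xi_{nj}\rangle$ satisfy

$$\sum_jz_{nj}^2=|z_n|^2,\qquad\sum_j|z_{nj}|\ge\kappa\sqrt n\,|z_n| \tag{3.3}$$

with an absolute $\kappa>0$.

If $Y=\mathbb R$, put $U_{nj}=1$, $d_n=1$ and $\lambda_n=n^{1/2-1/r}$. If $Y=\ell^2$, take $U_{nj}$ and $d_n$ from Lemma 3.2 and put $\lambda_n=n^{1/2}$. In both cases

$$\lambda_n^r\,n^{-r/2}\sum_j\|U_{nj}h\|_r^r\le3|h|^r. \tag{3.4}$$

As in [14], take independent symmetric random variables $\zeta_{njk}$ on $[0,1]$ with values $0,\pm\mu_n^{-1/2}$, nonzero with probability $\mu_n$. We choose $\mu_n$ so that $\mu_n^{1/r-1/2}=\lambda_n$. Their norms in $L^r$, $L^2$ and $L^{r'}$ are then $\lambda_n$, $1$ and $\lambda_n^{-1}$. The operators

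$$V_{nj}h=\sum_k(U_{nj}h)_k\,\zeta_{njk}$$

are isometries of $Y$ into $L^2$ with mutually orthogonal ranges. Define

$$T(z)=\sum_{n,j}z_{nj}V_{nj}^*,\qquad W(z)=\sum_{n,j}\frac{|z_n|}{\sqrt n}\operatorname{sgn}(z_{nj})\,V_{nj}.$$

The operator $T(z)$ has norm at most $|z|$ on $L^2$, and hence on $L^r$. Rosenthal's inequality [14] states that independent mean-zero variables satisfy

$$\Big\|\sum f_i\Big\|_r\le C_r\Big[\Big(\sum\|f_i\|_2^2\Big)^{1/2}+\Big(\sum\|f_i\|_r^r\Big)^{1/r}\Big].$$

With (3.4) it gives $\|W(z)h\|_r\le3C_r|z||h|$. By (3.3), $T(z)W(z)=\theta(z)I$ for a scalar $\theta(z)\ge\kappa|z|^2$.

On $D=\{(z,u)\in H\oplus L^r:|z|\le2,\ \|u\|_r\le1\}$ consider

$$F(z,u)=T(z)u+(|z|^2-1)^2e_1. \tag{3.5}$$

For $|z|\ge1/2$, the operators $h\mapsto(0,\theta(z)^{-1}W(z)h)$ are uniformly bounded right inverses of $F'(z,u)$. For $|z|<1/2$ we have $|F(z,u)|\ge1/16$, so the zero operator satisfies (1.4) with $b=16^q$. Thus $F$ has an approximate inverse.

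Now let $G$ be any continuous approximate inverse, and let $R(z)$ be the $L^r$-component of $G(z,0)$. Fix $n$, write $d=d_n$, and let $z$ lie on the unit sphere of $H_n$. Then $F(z,0)=0$ and $F'(z,0)=(0,T(z))$, so (1.4) forces $T(z)R(z)=I$.

Let $\psi_j(z)$ be the trace of the compression of $V_{nj}^*R(z)$ to $\operatorname{span}\{e_1,\dots,e_d\}$. Computing it in the basis $U_{nj}^*e_k$, we get

$$\psi_j(z)=\sum_{k\le d}\langle R(z)U_{nj}^*e_k,\zeta_{njk}\rangle.$$

Consequently

$$\sum_jz_{nj}\psi_j(z)=d,\qquad|\psi_j(z)-\psi_j(z')|\le\frac d{\lambda_n}\|R(z)-R(z')\|. \tag{3.6}$$

Let $z^{(j)}$ be the reflection of $z$ in $\xi_{nj}^\perp$. This reflection preserves the uniform measure on the sphere, changes the sign of $z_{nj}$, and moves $z$ by $2\sqrt2|z_{nj}|$. Averaging over the sphere gives

$$2\,\mathbb E[z_{nj}\psi_j(z)]=\mathbb E\big[z_{nj}\big(\psi_j(z)-\psi_j(z^{(j)})\big)\big].$$

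Hence (3.6) yields

$$2\lambda_n\le\mathbb E\sum_j|z_{nj}|\,\|R(z)-R(z^{(j)})\|. \tag{3.7}$$

By (3.2) and (3.3), the right side is at most

$$\omega(n^{-1/2})\,\mathbb E\sum_j|z_{nj}|\big(1+3\sqrt n|z_{nj}|\big)\le4\sqrt n\,\omega(n^{-1/2}).$$

Therefore $\omega(n^{-1/2})\ge\frac12n^{-1/r}$ if $Y=\mathbb R$, and $\omega(n^{-1/2})\ge\frac12$ if $Y=\ell^2$. Letting $n\to\infty$ proves both assertions. □

**Remark 3.3.** For the single equation given by (3.5) with $Y=\mathbb R$, the loss also affects the iteration map $x\mapsto x-G(x)F(x)$ of method (1.2). Suppose that this map is $\gamma$-Hölder, $\gamma\le1$. On the set $|z|=\rho$, $u=0$, with $1<\rho<2$, the function $F$ is a nonzero constant, so $R$ is $\gamma$-Hölder there. For $\rho$ close to $1$, (1.4) gives $T(z)R(z)\ge1/2$ on that set. The derivation of (3.7) then yields

$$n^{1/2-1/r}\le C\,\mathbb E\sum_j|z_{nj}|^{1+\gamma}\le C'n^{(1-\gamma)/2},$$

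so $\gamma\le2/r$. In particular, no approximate inverse makes the iteration map Lipschitz on $D$.

For $r<2$ the obstruction is different. The bound $\|G(x)\|\le c$ will force most parts of $G(x)$ nearly to vanish on certain sets that move with $x$.

**Theorem 3.4.** *Let $1<r<2$. There are a bounded convex set $D\subset L^r$ with nonempty interior and a $C^\infty$ operator $F:L^r\to\ell^2$ such that every derivative of $F$ is bounded on $D$ and (1.4) can be satisfied with $b=0$, but no approximate inverse is $\gamma$-Hölder on $D$ with $\gamma>\min\{r/2,2-r\}$.*

We first treat exact vanishing. For $\varepsilon,\varepsilon'\in Q=\{-1,1\}^n$, let $\delta(\varepsilon,\varepsilon')$ be the proportion of coordinates in which they differ. They are *neighbours* if $\delta(\varepsilon,\varepsilon')=1/n$.

**Lemma 3.5.** *Let $1<r<2$. There is $K=K(r)$ with the following property. For every sufficiently large $n$ there are a finite probability space $S$, a Euclidean space $E\neq\{0\}$, an operator $A:E\to L^{r'}(S)$ and nonnegative unit vectors $v_\varepsilon\in L^2(S)$, $\varepsilon\in Q$, such that*

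$$\|A\|\le K,\qquad\|v_\varepsilon-v_{\varepsilon'}\|_2^2\le K\delta(\varepsilon,\varepsilon'),\qquad\int v_\varepsilon^{2/s}(Ah)^2\ge\frac{|h|^2}K. \tag{3.8}$$

*Moreover, suppose that linear maps $g_\varepsilon:E\to L^r(S)$ satisfy $A^*g_\varepsilon=I$, and that every $g_\varepsilon h$ vanishes where $v_\varepsilon$ does. Then for some neighbours $\varepsilon,\varepsilon'$,*

$$\|g_\varepsilon-g_{\varepsilon'}\|\ge K^{-1}n^{-1/\max\{2,s\}}. \tag{3.9}$$

*Proof.* In this proof $\kappa$ denotes positive constants depending only on $r$.

*Case 1: $s>2$.* Give $\{1,\dots,n\}$ the uniform probability. By [7], there is a space $E$ of functions on this set, of dimension $d\ge\kappa n^{2/r'}$, on which the $L^{r'}$ and $L^2$ norms are equivalent with a constant depending only on $r$. Give $E$ the $L^2$ norm. Let $S=\{1,\dots,n\}\times\{-1,1\}$ with the uniform probability, and put $Ah(j,\pm1)=h(j)$. Let $v_\varepsilon$ be $\sqrt2$ times the indicator of $\{(j,\varepsilon_j):j\le n\}$. Then $\|v_\varepsilon-v_{\varepsilon'}\|_2^2=2\delta(\varepsilon,\varepsilon')$, and the integral in (3.8) equals $2^{1/s-1}|h|^2$.

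Since $A$ is an isometry into $L^2(S)$, the identity $A^*g_\varepsilon=I$ implies $\|g_\varepsilon h\|_2\ge|h|$. Summing the squares over an orthonormal basis, we find $t\in S$ at which the functional $h\mapsto g_\varepsilon h(t)$ has norm at least $\sqrt d$. Necessarily $t=(j,\varepsilon_j)$ for some $j$. If $\varepsilon'$ is obtained by changing the sign of $\varepsilon_j$, then $g_{\varepsilon'}h(t)=0$ for all $h$. Thus

$$\|g_\varepsilon-g_{\varepsilon'}\|\ge\sqrt d\,(2n)^{-1/r}\ge\kappa n^{-1/s}.$$

*Case 2: $s\le2$.* Let $S=Q$ with the uniform probability, let $E=\mathbb R$, and let $Ah$ be the constant function $h$. Put

$$v_\varepsilon(t)=c_n\big(1-|\langle t,\varepsilon\rangle|/\sqrt n\big)_+,$$

where $c_n$ normalizes the $L^2$ norm. By the central limit theorem, $c_n$ and $\int v_\varepsilon^{2/s}$ have finite positive limits. Also $\|v_\varepsilon-v_{\varepsilon'}\|_2^2\le4c_n^2\delta(\varepsilon,\varepsilon')$. This proves (3.8).

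Regard $g_\varepsilon$ as a function of mean one. Let $m_k$ be the average of $g_\varepsilon(t)$ over all pairs $(\varepsilon,t)$ differing in exactly $k$ places. Some $m_k$ is at least $1$, and $m_k=0$ outside $\mathcal W=\{k:|n-2k|<\sqrt n\}$. Hence

$$\sum_{k\in\mathcal W}|m_{k+1}-m_k|\ge1.$$

Choose $\varepsilon$, $t$ and $j$ uniformly and independently, and obtain $\varepsilon'$ by changing the sign of $\varepsilon_j$. For $k\in\mathcal W$, consider the event that $\varepsilon$ and $t$ differ in exactly $k$ places and agree at $j$. These events are disjoint, and each has probability $2^{-n}\binom nk\frac{n-k}n\ge\kappa n^{-1/2}$. Conditionally on the $k$-th event, $g_{\varepsilon'}(t)-g_\varepsilon(t)$ has mean $m_{k+1}-m_k$. Therefore $\mathbb E\|g_\varepsilon-g_{\varepsilon'}\|_1\ge\kappa n^{-1/2}$, which implies (3.9). □

*Proof of Theorem 3.4.*

*Step 1: the operator.* Fix a large $n$ and the objects of Lemma 3.5. Form $\widehat S$ by adjoining to $S$ a point of mass $1$. Extend each $Ah$ by zero at that point. Define the probability density $P_\varepsilon$ on $\widehat S$ to be $v_\varepsilon^2/2$ on $S$ and $1/2$ at the new point.

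For $\theta=1/s$, the arithmetic-geometric mean inequality and Hölder's inequality give

$$\int v_\varepsilon^{2\theta}v_{\varepsilon'}^{2-2\theta}\ge2\int v_\varepsilon v_{\varepsilon'}-\int v_\varepsilon^{2-2\theta}v_{\varepsilon'}^{2\theta}\ge1-\|v_\varepsilon-v_{\varepsilon'}\|_2^2.$$

By (1.5) and (3.8), it follows that

$$\int_{\widehat S}P_\varepsilon^{1/s}P_{\varepsilon'}^{2/r'}\ge\max\Big\{\frac12,\,1-\frac K2\delta(\varepsilon,\varepsilon')\Big\}\ge e^{-K\delta(\varepsilon,\varepsilon')}. \tag{3.10}$$

Let $\Sigma$ consist of a point $*$ of mass $7/8$ and the points $(j,\pm1)$, $j\le n$, each of mass $1/(8n)$. Put $B_\varepsilon=\{*\}\cup\{(j,\varepsilon_j):j\le n\}$. For $L\ge1$ and a word $\alpha=(\alpha_1,\dots,\alpha_L)\in Q^L$, put $B_\alpha=\prod_kB_{\alpha_k}\subset\Sigma^L$. This set has measure one, and

$$\operatorname{meas}(B_\alpha\cap B_\beta)=\prod_k\Big(1-\frac{\delta(\alpha_k,\beta_k)}8\Big). \tag{3.11}$$

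A *line in direction* $\ell$ is a set of $2^n$ words obtained by fixing all letters except the $\ell$-th. For each such line $i$, choose a word $\alpha(i)\in i$, let $E_i$ be a copy of $E$, and define $A_i:E_i\to L^{r'}(\widehat S^L)$ by

$$A_ih(t_1,\dots,t_L)=Ah(t_\ell)\prod_{k\ne\ell}P_{\alpha(i)_k}(t_k)^{1/r'}.$$

Then $\|A_i\|\le K$.

Carry out this construction for all large $n$ and all $L$. Let $\Sigma_\infty$ and $S_\infty$ be the disjoint unions of the spaces $\Sigma^L$ and $\widehat S^L$, respectively, with functions extended by zero. Let $Y\cong\ell^2$ be the Hilbert sum of all the $E_i$.

Assign distinct Rademacher functions $\rho_i$ on $[0,1]$ to the lines. Since $r'>2$, the inequalities of Khintchine and Minkowski show that

$$\mathcal Ah=\sum_i\rho_i\otimes A_ih_i$$

defines a bounded operator from $Y$ into $L^{r'}([0,1]\times S_\infty)$. Put $T=\mathcal A^*$.

Choose a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,3/4]$ and equals $1$ on $[7/8,\infty)$. For $z\in L^r(\Sigma_\infty)$, let $\Phi(z)$ act on $E_i$ as multiplication by $\phi_i(z)=\phi\big(\int_{B_{\alpha(i)}}z\big)$. The integrals are functionals of norm one, so $\Phi$ is smooth in the operator norm, with bounded derivatives of every order. Define

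$$F(z,u,y)=\Phi(z)Tu+(I-\Phi(z))y, \tag{3.12}$$

and let $D$ be the closed unit ball of $L^r(\Sigma_\infty)\oplus L^r([0,1]\times S_\infty)\oplus Y$.

*Step 2: bounded right inverses exist.* Fix $(z,u,y)\in D$, and call $i$ *active* if $\phi_i(z)>1/2$. Suppose that some line $i_0$ is active, and put $\beta=\alpha(i_0)$. If $i$ is also active and $\alpha=\alpha(i)$, then $\|z\|_r\le1$ gives

$$\frac94<\Big(\frac32\Big)^{r'}\le\|1_{B_\alpha}+1_{B_\beta}\|_{r'}^{r'}\le2+2^{r'}\operatorname{meas}(B_\alpha\cap B_\beta).$$

Hence $i$ and $i_0$ belong to the same pair $(n,L)$, and (3.11) gives $\sum_k\delta(\alpha_k,\beta_k)\le8(r'+2)$.

Let $w=\prod_kP_{\beta_k}(t_k)^{1/s}$ on this copy of $\widehat S^L$, and $w=0$ elsewhere. Then $\|w\|_s=1$. By orthogonality of the $\rho_i$, the operator $Tw\mathcal A$ is block diagonal, with blocks $M_i=A_i^*wA_i$. By (3.8) and (3.10), every active block satisfies

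$$\langle M_ih,h\rangle\ge(2K)^{-1}e^{-8K(r'+2)}|h|^2.$$

Given $h\in Y$, define $f,\dot y\in Y$ by

$$(f_i,\dot y_i)=\begin{cases}\big(\phi_i(z)^{-1}M_i^{-1}h_i,\ 0\big),& i\text{ active},\\[2pt] \big(0,\ (1-\phi_i(z))^{-1}h_i\big),&\text{otherwise}.\end{cases}$$

Then $h\mapsto(0,w\mathcal Af,\dot y)$ is a right inverse of $F'(z,u,y)$, with norm bounded in terms of $r$ alone. If no line is active, the same formula works with $w=0$.

*Step 3: every approximate inverse oscillates.* Let $G$ be any approximate inverse, with bound $c$, and fix $n$ and $L$. The points $x_\alpha=(1_{B_\alpha},0,0)$, $\alpha\in Q^L$, are zeros of $F$ in $D$. Let $R_\alpha$ be the second component of $G(x_\alpha)$. If $\alpha\in i$, then $\phi_i(1_{B_\alpha})=1$ by (3.11). Hence (1.4) gives

$$(TR_\alpha h)_i=h_i\quad(h\in Y,\ \alpha\in i). \tag{3.13}$$

For a line $i$ in direction $\ell$, define $\Gamma_iu\in L^r(S)$ by integrating

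$$u\,\rho_i\prod_{k\ne\ell}P_{\alpha(i)_k}(t_k)^{1/r'}$$

over all variables of $[0,1]\times\widehat S^L$ except $t_\ell$, and restricting to $t_\ell\in S$. Then $(Tu)_i=A^*\Gamma_iu$, and $\|\Gamma_i\|\le1$ by Hölder's inequality.

For $\alpha\in i$ put $g_{i,\alpha}=\Gamma_iR_\alpha|_{E_i}$. If $\alpha,\alpha'\in i$ have neighbouring $\ell$-th letters, then $\|x_\alpha-x_{\alpha'}\|=(4n)^{-1/r}$. Together with (3.13), this gives

$$A^*g_{i,\alpha}=I,\qquad\|g_{i,\alpha}\|\le c,\qquad\|g_{i,\alpha}-g_{i,\alpha'}\|\le\omega(n^{-1/r}). \tag{3.14}$$

It remains to obtain the vanishing condition of Lemma 3.5. Put

$$e(i,\alpha)=\|1_{\{v_{\alpha_\ell}=0\}}\,g_{i,\alpha}\|.$$

Fix $\alpha$, and let $i_1,\dots,i_L$ be the lines through it in directions $1,\dots,L$. Let $Z_\ell\subset[0,1]\times\widehat S^L$ be the set on which $P_{\alpha_k}(t_k)$ vanishes for $k=\ell$ and for no other $k$. These sets are disjoint. By the definition of $\Gamma_{i_\ell}$, there are unit vectors $h_\ell\in E_{i_\ell}$ with

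$$e(i_\ell,\alpha)\le\|1_{Z_\ell}R_\alpha h_\ell\|_r.$$

The $h_\ell$ are orthonormal in $Y$. For independent random signs $\sigma_k$ and real numbers $a_k$, Jensen's inequality gives $|a_\ell|^r\le\mathbb E|\sum_k\sigma_ka_k|^r$. Applying this pointwise on each $Z_\ell$, we obtain

$$\sum_{\ell=1}^Le(i_\ell,\alpha)^r\le\mathbb E\Big\|R_\alpha\sum_k\sigma_kh_k\Big\|_r^r\le c^rL^{r/2}.$$

Sum over the $2^{nL}$ words. Since there are $L2^{n(L-1)}$ lines, one of them satisfies

$$\sum_{\alpha\in i}e(i,\alpha)^r\le2^nc^rL^{r/2-1}. \tag{3.15}$$

Keep $n$ fixed and let $L\to\infty$. The right side of (3.15) tends to zero because $r<2$. Index the operators $g_{i,\alpha}$ on each chosen line by the free letter $\varepsilon\in Q$. These families form a bounded sequence in a fixed finite-dimensional space. By (3.14) and (3.15), any limit point satisfies the hypotheses of the second part of Lemma 3.5. From (3.9) and (3.14) we conclude that

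$$\omega(n^{-1/r})\ge K^{-1}n^{-1/\max\{2,s\}}$$

for all large $n$. By (1.5), $G$ cannot be $\gamma$-Hölder with $\gamma>\min\{r/2,2-r\}$. □

**Remark 3.6.** (a) The operators in Theorems 3.1 and 3.4 satisfy (1.3) for every $p\in(0,1]$. To see that the bound $\gamma\le p$ is also necessary, take $F(x)=x_1(1+|x|^p)$ on the unit disc of $\mathbb R^2$. Its derivative is $p$-Hölder and $\partial_1F\ge1$, so it has an approximate inverse. At the zeros $(0,t)$, the first component of every approximate inverse equals $(1+|t|^p)^{-1}$, which is no better than $p$-Hölder. With the reductions at the start of this section, every entry of Table 1 is therefore sharp for each $r$, each $p$ and each separable Hilbert space $Y\ne\{0\}$.

(b) Since $\ell^2\oplus L^r$ is isomorphic to $L^r$, enlarging $Y$ gives the counterexamples of Theorems 3.1(b) and 3.4 with $X=Y=L^r$ as well. Thus, for operators from bounded convex subsets of $L^r$ into $L^r$, $1<r<\infty$, conditions (1.3) and (1.4) with $p=1$ guarantee a Lipschitz approximate inverse if and only if $r=2$. We do not know whether the exponent $\min\{p,r/2,2-r\}$ is attainable for $1<r<2$ and every Banach space $Y$.

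## References

[1] I. Aharoni, J. Lindenstrauss, Uniform equivalence between Banach spaces, *Bull. Amer. Math. Soc.*, **84** (1978), 281-283.

[2] F. Albiac, N.J. Kalton, *Topics in Banach Space Theory*, Springer, New York (2006).

[3] I.K. Argyros, A convergence analysis of a Newton-like method without inverses, *Int. J. Pure Appl. Math.*, **30** (2006), 143-149.

[4] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Volume 1, Amer. Math. Soc., Providence, RI (2000).

[5] I. Dokmanić, R. Gribonval, Beyond Moore-Penrose Part I: Generalized inverses that minimize matrix norms, arXiv:1706.08349 (2017).

[6] I. Ekeland, É. Séré, A local surjection theorem with continuous inverse in Banach spaces, *Rend. Lincei Mat. Appl.*, **35** (2024), 1-15.

[7] T. Figiel, J. Lindenstrauss, V.D. Milman, The dimension of almost spherical sections of convex bodies, *Acta Math.*, **139** (1977), 53-94.

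[8] J.W. Jerome, Approximate Newton methods and homotopy for stationary operator equations, *Constr. Approx.*, **1** (1985), 271-285.

[9] B.S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.*, **41** (1977), 334-351.

[10] J. Leiterer, L. Rodman, Smoothness of generalized inverses, *Indag. Math.*, **23** (2012), 487-521.

[11] B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, *Astérisque*, **11** (1974).

[12] A. Naor, A phase transition phenomenon between the isometric and isomorphic extension problems for Hölder functions between $L_p$ spaces, *Mathematika*, **48** (2001), 253-271.

[13] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, *Duke Math. J.*, **134** (2006), 165-197.

[14] H.P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.*, **8** (1970), 273-303.
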